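# Truncated Cosines are Globally Optimal in Similarity-preserving Neural Networks, and Finite Networks Approach Them at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectifying neurons that preserve the similarity of their inputs develop receptive fields that tile the input manifold. For symmetric inputs, Sengupta et al. proved that some optimal network is the group orbit of one receptive field, and they found truncated cosines that satisfy a necessary optimality condition. Are these fields actually optimal, and how many neurons does a good tiling need? Here, we solve the problem on every sphere and projective space, including $SO(3)$, for every similarity threshold in $(0,1)$. In every optimal network, all receptive fields are truncated cosines of the same width. Outside an explicit countable set of thresholds, their centers must be uniformly distributed. In dimension $d$, a network of $m$ neurons comes within $O(m^{-1-5/d})$ of the optimum, and this rate is exact when the input intensity varies continuously. On the unit ring, the exponent is instead $8$ for almost every threshold. We also give an optimality criterion and upper bounds that need no symmetry.

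## 1 Introduction

Place cells and orientation-selective cells each respond to a small patch of a low-dimensional stimulus space, and together they cover it. Sengupta, Tepper, Pehlevan, Genkin and Chklovskii [1] proposed that such tilings optimize a nonnegative similarity-preserving mapping (NSM) objective. Their main theorem concerns datasets on which a group $G$ acts transitively. It states that at least one optimal network consists of the $|G/H|$ translates of a receptive field with stabilizer $H$, and that this field solves a nonlinear eigenvalue equation. On the ring, the 2-sphere and $SO(3)$, they solved the equation by truncated cosines, the profile known from ring attractor models [2].

That theorem leaves three gaps. The eigenvalue equation is only necessary, so it does not say which field is optimal. The theorem describes one optimum and says nothing about the others. Finally, it puts no limit on the number of neurons, and each manifold example uses a continuum of them.

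Related work has studied semidefinite relaxations [3] and online algorithms with additional constraints [4]. Dorrell et al. [5] extended the convex formulation of [1] to other objectives and gave conditions under which an output Gramian determines the tuning curves. These papers do not identify the global optimum on the manifolds above or quantify the cost of a finite network. Our main contributions are:

- A description of all global optima on all spheres and projective spaces, with a stability estimate and an exact criterion for uniqueness (Theorem 1).
- Bounds on the loss of an $m$-neuron network for arbitrary data, independent of the number of samples (Theorem 2).
- Matching lower bounds on symmetric manifolds (Theorem 3).

None of the results on spheres and projective spaces requires narrow receptive fields.

Several tools are borrowed. Theorem 1 combines a size-biasing device familiar from weighted gamma sums [6] with a three-point variation used for higher-order convex functions [7]. Its exceptional thresholds are an instance of a phenomenon found by Ungar [8]. The upper bounds adapt the partition and moment-matching method developed for zonoids and shallow networks [9, 10, 11]; the exponent $1+5/d$ is twice the approximation exponent of squared rectifiers in [10]. The lower bounds use the Cassels–Montgomery method as applied to cap discrepancy in [12, 13].

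Sec. 2 sets up the objective, and Sec. 3 characterizes its optima. Sec. 4 solves the symmetric problem. Sec. 5 treats finite networks. Complete proofs are in the Supplementary Material.

## 2 The Objective Function for Finite and Infinite Populations

For inputs $x_1,\dots,x_T\in\mathbb R^n$ and outputs $y_t\in\mathbb R^m$, the problem of [1] is

$$\min_{y_t\ge0,\ |y_t|^2\le\beta}\ -\sum_{t,t'}(x_t\cdot x_{t'}-\alpha)\,y_t\cdot y_{t'}.\tag{NSM-1}$$

To treat samples and manifolds together, let the inputs follow a probability measure $\rho$ with support $X\subset\{x\in\mathbb R^n:r_0\le|x|\le1\}$. Throughout, $n\ge2$ and $0<\alpha<r_0^2$, so each input's similarity to itself exceeds the threshold.

A *population* is a jointly measurable family of receptive fields $y_a\ge0$ on $X$ with $|y(x)|^2:=\sum_a y_a(x)^2\le1$ almost everywhere. The index $a$ ranges over a $\sigma$-finite measure space, and $\sum_a$ denotes integration over it. A network of $m$ neurons has $m$ indices with counting measure. Define

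$$J(u)=\Big|\int xu\,d\rho\Big|^2-\alpha\Big(\int u\,d\rho\Big)^2,\qquad V(y)=\sum_aJ(y_a).\tag{1}$$

For the empirical measure of $T$ distinct inputs, the objective of NSM-1 at $\sqrt\beta\,y$ is $-\beta T^2V(y)$.

Let $V_*$ be the supremum of $V$ over all populations, and $V_m$ the supremum over networks of $m$ neurons. The cost of a finite network is

$$\Delta_m=V_*-V_m.$$

We write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $[t]_+=\max(t,0)$. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $\rho$ and $\alpha$ unless stated otherwise. They never depend on $m$.

## 3 A Necessary and Sufficient Optimality Condition

Call a bounded function $\lambda\ge0$ *admissible* if

$$R(u):=\int\lambda u^2d\rho-J(u)\ge0\quad\text{for all nonnegative }u\in L^2(\rho).$$

For every population,

$$\int\lambda\,d\rho-V(y)=\int\lambda\,(1-|y|^2)\,d\rho+\sum_aR(y_a),\tag{2}$$

and both terms on the right are nonnegative. For $w\in\mathbb R^n$, let $f_w(x)=[w\cdot x-1]_+$.

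**Proposition 1.** *For every $\rho$, the following hold.*

*(i) Optimal populations exist. There is an admissible $\lambda$ with $\int\lambda\,d\rho=V_*$, and it is unique and positive almost everywhere. The measure $\omega=\rho/\lambda$ has mass $\Omega\le C(n,\alpha,r_0)$.*

*(ii) A population is optimal if and only if $|y|=1$ almost everywhere and almost every $y_a$ is a nonnegative multiple of $f_w/\lambda$ for some $w$ in*

$$\Gamma=\Big\{w:\ \int f_w\,d\omega=\frac1\alpha,\quad\int xf_w\,d\omega=w\Big\}.\tag{3}$$

*(iii) The vectors $w$ of any optimal population carry a measure $\nu$, of mass at most one, such that*

$$\lambda(x)^2=\int f_w(x)^2\,d\nu(w).\tag{4}$$

In other words, every optimal network is a layer of rectifiers followed by divisive normalization. The proof (Supplementary Material, Sec. A.1) applies duality to the convex formulation of [1] and then passes to general $\rho$.

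Suppose a compact group of orthogonal maps preserves $\rho$ and is transitive on $X$. Uniqueness then forces $\lambda\equiv V_*=1/\Omega$, and the suitably scaled orbit of any $w\in\Gamma$ is optimal. This recovers Theorem 1 of [1] in our range of $\alpha$.

We always use the Lipschitz version of $\lambda$ given by Eq. (4), and put $\lambda_0=\min_X\lambda$.

## 4 Solution for Spheres and Projective Spaces

Let $M$ be one of the following manifolds, which together are all the compact connected two-point homogeneous spaces:

- The unit sphere $S^d\subset\mathbb R^{d+1}$, with $d\ge1$.
- The projective space of rank-one orthogonal $N\times N$ projections $P$ over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ with $N\ge3$, or over $\mathbb F=\mathbb O$ with $N=3$. Here $\mathbb R^n$ is the space of traceless Hermitian matrices, and $P$ is represented by the unit vector $z=(P-I/N)/\sqrt{1-1/N}$.

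Let $d=\dim M$, let $\sigma$ be the invariant probability measure, and scale geodesic distance so that $M$ has diameter $\pi$. Then $z\cdot z'$ is an increasing affine function of the cosine of the distance. Set $p=d/2-1$. Set $q=p$ for spheres and $q=\frac12\dim_{\mathbb R}\mathbb F-1$ otherwise.

The inputs are $x=rz$, where $z\sim\sigma$ and the independent *intensity* $r$ has any law $\tau$ on $[r_0,1]$. The unit-norm setting of [1] is $\tau=\delta_1$. For $0\le c\le\sqrt\alpha$ and $z\in M$, define

$$g_c(r)^2=\int[r\,z\cdot z'-c]_+^2\,d\sigma(z'),\qquad u_z(x)=\frac{[z\cdot x-c]_+}{g_c(|x|)}.\tag{5}$$

At intensity $r$, the field $u_z$ is a truncated cosine of some geodesic radius $\psi_r$. We write $\psi=\psi_1$.

**Theorem 1.** *For every $M$, $\tau$ and $\alpha$ as above, the following hold.*

*(i) The optimal value is*

$$V_*=\min_{0<c<\sqrt\alpha}\frac{\big(\int g_c\,d\tau\big)^2}{1-c^2/\alpha}.\tag{6}$$

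*The minimizer $c$ is unique. For this $c$, the population $(u_z)$ indexed by $(M,\sigma)$ is optimal.*

*(ii) A population is optimal if and only if $|y|=1$ almost everywhere and $y_a=A_au_{z_a}$ for almost every $a$, with $A_a\ge0$ and $z_a\in M$. Moreover, every population satisfies*

$$\sum_a\ \min_{A\ge0,\,z\in M}\|y_a-Au_z\|^2\le C\,\big(V_*-V(y)\big).\tag{7}$$

*(iii) Let $\mu=\sum_aA_a^2\delta_{z_a}$ be the distribution of centers of an optimal population. If $\tau$ has a nonzero absolutely continuous part, then $\mu=\sigma$. If $\tau=\delta_1$, then $\mu=\sigma$ for every optimum if and only if $\cos\psi$ is not a zero of any Jacobi polynomial $P_j^{(p+3,q+3)}$. The exceptional thresholds form a countable dense subset of $(0,1)$.*

Thus the shape and width of the fields are always forced, and uniform tiling is forced apart from the listed exceptions.

The proof (Secs. A.2 and A.3) bounds $J(u)$ using $\int[v\cdot z-b]_+^2d\sigma$, where $v$ is the direction of the neuron's mean input. On a sphere, all directions are equivalent. On a projective space, most directions do not point at $M$, and the main step is to show that those which do are strictly best.

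### 4.1 The Ring, the 2-sphere and the Rotation Group

For $\tau=\delta_1$, write $t=z_0\cdot z$ with $z_0\in M$ fixed. The minimizer in Eq. (6) is determined by

$$\alpha=c\,\frac{\int t\,[t-c]_+\,d\sigma}{\int[t-c]_+\,d\sigma},\tag{8}$$

which is the self-consistency condition of [1].

Unit quaternions identify $SO(3)$ with the real projective space with $N=4$. Under this identification, $z\cdot z'=\frac13\operatorname{Tr}(OO'^{\top})$ for the corresponding rotations $O,O'$. Hence all three solutions proposed in [1] are global optima for every $\alpha\in(0,1)$.

On $S^2$, for example, $c=\sqrt{1+3\alpha}-1$ and $V_*=(1-c)^2(2+c)/12$. The threshold $\alpha=7/27$ is exceptional, because $c=1/3$ is a zero of $P_2^{(3,3)}$. There the density of centers can be modulated by a spherical harmonic of degree five at no cost.

### 4.2 Symmetry Alone is Not Enough

Theorem 1 does not follow from transitivity. Let $\rho$ be uniform on the cube $\{\pm1\}^3/\sqrt3$, and take $\alpha=1/8$. For a vertex $x_0$, the field $[x_0\cdot x-1/6]_+$ solves the eigenvalue equation of [1], and its normalized orbit has value $1/8$. The indicators of four parallel edges have the larger value $13/96$.

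## 5 Networks with Finitely Many Neurons

We first bound $\Delta_m$ for general data.

**Theorem 2.**

*(i) For every $\rho$, with $C$ depending only on $n,\alpha,r_0$,*

$$\Delta_m\le C\min\big\{m^{-1-2/(n-1)},\ \lambda_0^{-2}\,m^{-1-5/(n-1)}\big\}.$$

*(ii) Suppose $\lambda_0>0$ and the measure $\nu$ in Eq. (4) can be chosen on one orbit, of dimension $k\ge1$, of a compact subgroup of $O(n)$. Then $\Delta_m=O(m^{-1-5/k})$.*

*(iii) Let $\mathcal M$ be any compact $C^2$ submanifold of the unit sphere, without boundary and of dimension $d\ge1$. There is $\alpha_0(\mathcal M)<1$ such that, for $\alpha_0<\alpha<1$ and every $\rho$ on $\mathcal M$, we have $\Delta_m=O(m^{-1-2/d})$. If also $\rho$ has a bounded density and $\lambda_0>0$, then $\Delta_m=O(m^{-1-5/d})$.*

For transitive data, $\lambda_0=1/\Omega$ is bounded below in terms of $n,\alpha,r_0$. Part (i) therefore replaces the $|G/H|$ neurons of [1] by $O(\varepsilon^{-(n-1)/(n+4)})$ neurons at a loss of $\varepsilon$, uniformly in $T$ and $G$. When $G/H$ has positive dimension, part (ii) applies with $k=\dim G/H$.

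The condition $\lambda_0>0$ also holds in the setting of Sec. 4. It holds for closed curves with density bounded below, since $\lambda$ is Lipschitz and $1/\lambda$ is integrable. It persists under small perturbations of $\rho$ and its support (Sec. A.1).

The proof (Sec. A.4) replaces $\nu$ by $m$ atoms and renormalizes the resulting rectifiers. Optimality makes the loss quadratic in the error of this replacement. The stability estimate (7) gives a converse, which leads to lower bounds for all networks, whatever the shape of their fields.

**Theorem 3.** *In the setting of Theorem 1, $\Delta_m=O(m^{-1-5/d})$. Moreover:*

*(i) If $\tau$ has a nonzero absolutely continuous part, then $\Delta_m\asymp m^{-1-5/d}$ for every $M$ and every $\alpha$.*

*(ii) If $\tau=\delta_1$ and $d\not\equiv1\pmod4$, then $\Delta_m\asymp m^{-1-5/d}$ whenever $\psi=4\pi i/j$ with $i,j$ integers and $j$ odd. These thresholds are dense in $(0,1)$.*

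*(iii) On the ring with $\tau=\delta_1$, every $\alpha$ satisfies $\Delta_m\ge m^{-8}/C$ for all $m$, and $\Delta_m\le Cm^{-8}$ for infinitely many $m$. The upper bound holds for all $m$ if $\psi/\pi$ is rational or has bounded partial quotients. For almost every $\alpha$, $\Delta_m=m^{-8+o(1)}$.*

Part (i) shows that the exponent $1+5/(n-1)$ in Theorem 2 is best possible for every $n$ and $\alpha$. Part (ii) gives the rates $m^{-7/2}$ on $S^2$ and $m^{-8/3}$ on $SO(3)$. The ring is faster because the right end of one field can meet the left end of another, cancelling the leading error. The proof is in Sec. A.5.

## 6 Discussion

On spheres and projective spaces, similarity preservation determines the individual receptive fields, and nearly optimal networks must have nearly the same fields. In the cases of Theorem 3(i) and (ii), reaching a loss $\varepsilon$ takes on the order of $\varepsilon^{-d/(d+5)}$ neurons.

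Our results have three limits. For unit-norm inputs with $d\ge2$, we prove a matching lower bound only in the cases of Theorem 3(ii). When $\lambda_0=0$, we obtain only the smaller exponents of Theorem 2 and do not claim that they are sharp. Finally, we describe optima of the objective and do not prove that the online network of [1] reaches them.

## References

[1] A. M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D. B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.

[2] R. Ben-Yishai, R. Lev Bar-Or, H. Sompolinsky. Theory of orientation tuning in visual cortex. *PNAS* 92, 1995.

[3] M. Tepper, A. M. Sengupta, D. Chklovskii. Clustering is semidefinitely not that hard: Nonnegative SDP for manifold disentangling. *JMLR* 19, 2018.

[4] S. Sridharan, Y. Bahroun, A. M. Sengupta. Flexible online representation learning based on similarity matching. arXiv:2606.01546.

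[5] W. Dorrell, P. E. Latham, J. Whittington. Convex efficient coding. arXiv:2601.10482.

[6] F. Roosta-Khorasani, G. J. Székely. Schur properties of convolutions of gamma random variables. arXiv:1601.04731.

[7] Z. Brady. Inequalities and higher order convexity. arXiv:1108.5249.

[8] P. Ungar. Freak theorem about functions on a sphere. *J. London Math. Soc.* 29, 1954.

[9] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[10] J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[11] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[12] D. Bilyk, M. Mastrianni, S. Steinerberger. Single radius spherical cap discrepancy via gegenbadly approximable numbers. arXiv:2308.00694.

[13] L. Brandolini, B. Gariboldi, G. Gigante, A. Monguzzi. Single radius spherical cap discrepancy on compact two-point homogeneous spaces. arXiv:2406.03830.

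[14] J. Faraut, A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.

[15] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

[17] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[18] S. Basu, R. Pollack, M.-F. Roy. On the number of cells defined by a family of polynomials on a variety. *Mathematika* 43, 1996.

[19] B. Aronov, M. Pellegrini, M. Sharir. On the zone of a surface in a hyperplane arrangement. *Discrete Comput. Geom.* 9, 1993.

# Supplementary Material

## A Details of Derivations

### A.1 Proof of Proposition 1

Let $Ku(x)=\int(x\cdot x'-\alpha)u(x')\,d\rho(x')$, so that $J(u)=\int uKu\,d\rho$. Both terms of $J(u)$ lie in $[0,\|u\|^2]$, so $\|K\|\le1$. Populations with the same index space therefore satisfy

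$$|V(y)-V(y')|\le2\Big(\sum_a\|y_a-y_a'\|^2\Big)^{1/2}.\tag{9}$$

**The mass bound.** Let $\lambda$ be admissible, and suppose $x\cdot x'-\alpha\ge\eta>0$ for all $x,x'\in B$. For $u=\mathbf 1_B/(\lambda+\varepsilon)$,

$$\eta\Big(\int u\,d\rho\Big)^2\le J(u)\le\int\lambda u^2d\rho\le\int u\,d\rho.$$

Letting $\varepsilon\to0$ gives

$$\int_B d\rho/\lambda\le1/\eta.\tag{10}$$

Since $x\cdot x'\ge r_0^2-|x-x'|^2/2$, boundedly many such sets with $\eta=(r_0^2-\alpha)/2$ cover $X$. Hence $\Omega\le C_0(n,\alpha,r_0)$. In particular, $\lambda>0$ almost everywhere and $\rho(\lambda<\varepsilon)\le C_0\varepsilon$.

It follows that $R$ extends to a bounded quadratic form on $L^2(\lambda\rho)$, whose norm we write $\|\cdot\|_\lambda$. Also, $\Gamma$ is a compact subset of $\{|w|\le1/\alpha\}$.

**The zeros of $R$.** Let $u\ge0$ be nonzero with $R(u)=0$. Variations in nonnegative directions give $\lambda u\ge Ku$, while $\int u(\lambda u-Ku)\,d\rho=0$. Thus

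$$\lambda u=[Ku]_+=\alpha sf_w,\qquad s=\int u\,d\rho,\quad w=\frac1{\alpha s}\int xu\,d\rho.\tag{11}$$

Integrating against $\omega$ and $x\omega$ shows that $w\in\Gamma$. Conversely, if $w\in\Gamma$, then $K(f_w/\lambda)=w\cdot x-1$, so $R(f_w/\lambda)=0$.

**Tight pairs.** Suppose an admissible $\lambda$ and a population $y$ satisfy $V(y)=\int\lambda\,d\rho$. Eq. (2) and the preceding paragraph then give $V_*=\int\lambda\,d\rho$ and part (ii). For any optimal population, squaring and summing Eq. (11) gives

$$\lambda^2=\sum_a[Ky_a]_+^2=\int f_w^2\,d\nu,\qquad\nu=\sum_a\alpha^2s_a^2\,\delta_{w_a}.$$

The middle expression does not involve $\lambda$, which proves uniqueness. The mass of $\nu$ is at most $\sum_a\|y_a\|^2=1$, which proves (iii). By (ii), the population $(f_w/\lambda)$ indexed by $\nu$ is also optimal. It remains to construct one such tight pair.

**Existence.** For finite $X$, maximize $V$ as a linear function of the completely positive matrix $Q=\sum_ay_ay_a^\top$, subject to $Q_{tt}\le1$. The feasible set is compact and convex, and $Q=0$ satisfies the inequalities strictly. Lagrange multipliers therefore exist. Dividing them by the weights $\rho(\{x_t\})$ gives a tight pair.

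In general, take finitely supported $\rho_j\to\rho$ weakly, with associated $\lambda_j$ and $\nu_j$. Along a subsequence, $\nu_j\to\nu$ weakly. Then $\lambda_j\to\lambda:=(\int f_w^2d\nu)^{1/2}$ uniformly on the unit ball. Admissibility passes to the limit for continuous $u$, and then for all $u$ by density.

Let $y_w=f_w/\lambda$ and $y_w^\varepsilon=f_w/\max(\lambda,\varepsilon)$, both indexed by $\nu$. By Eq. (9) and the mass bound, their values differ by at most $2\sqrt{C_0\varepsilon}$. The same holds for each $\rho_j$. For fixed $\varepsilon$, the truncated values converge, because their integrands are continuous and converge uniformly. Hence

$$V(y)\ge\int\lambda\,d\rho-4\sqrt{C_0\varepsilon}$$

for every $\varepsilon>0$, and the pair is tight. $\square$

The limiting argument applies to any weakly convergent sequence of distributions on $\{r_0\le|x|\le1\}$. By uniqueness, $\lambda_0$ is continuous under weak convergence accompanied by Hausdorff convergence of the supports.

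### A.2 The Best Direction for a Rectifier

**Lemma 1.** *For each $b\in(0,1)$ there is $\varepsilon>0$ such that, for every unit vector $v$ and every $z_0\in M$,*

$$\int[v\cdot z-b]_+^2\,d\sigma\le\int[z_0\cdot z-b]_+^2\,d\sigma-\varepsilon\operatorname{dist}(v,M)^2.$$

*Proof.* For spheres there is nothing to prove. For projective spaces, an isometry of $M$ diagonalizes $v$. We may thus regard $v$ as a point of

$$\Sigma=\Big\{v\in\mathbb R^N:\ \sum v_i=0,\ \sum v_i^2=1\Big\}.$$

The points of $M$ in $\Sigma$ are the permutations of $v^*=(N-1,-1,\dots,-1)/\sqrt{N(N-1)}$.

The diagonal $\xi$ of a uniformly random $P$ is Dirichlet, with all parameters equal to $\kappa=\frac12\dim_{\mathbb R}\mathbb F$. For $\mathbb R,\mathbb C,\mathbb H$, this follows by taking $P$ to be the projection onto a Gaussian vector. For $\mathbb O$, normalize a rank-one Wishart matrix by its trace. The Wishart law is invariant and has Laplace transform $\det(I+\Theta)^{-\kappa}$ [14, Ch. VII], so its diagonal entries are independent Gamma$(\kappa)$ variables.

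Since $v\cdot z=(v\cdot\xi)/v_1^*$, it suffices to study

$$\Phi(v)=\mathbb E[v\cdot\xi-b']_+^2,\qquad b'=bv_1^*.$$

**The gradient.** Weighting the law of $\xi$ by $N\xi_i$ raises its $i$-th parameter by one. The result is the law of $(1-B)\xi+Be_i$, where $B\sim\mathrm{Beta}(1,N\kappa)$ is independent of $\xi$. Therefore

$$\partial_i\Phi(v)=h_v(v_i),\qquad h_v(s)=\frac2N\,\mathbb E\big[(1-B)\,v\cdot\xi+Bs-b'\big]_+.$$

The function $h_v$ is a mixture of convex functions with kinks at $v\cdot\xi+(b'-v\cdot\xi)/B$. Suppose $\max_iv_i>b'$. Since $\min_iv_i<0$, the variable $v\cdot\xi$ falls on each side of $b'$ with positive probability. The kink then has full support in $\mathbb R$, so $h_v$ is strictly convex.

**The maximizers.** Order the coordinates decreasingly, and rotate three of them by

$$\dot v_1=v_2-v_N,\qquad\dot v_2=v_N-v_1,\qquad\dot v_N=v_1-v_2.$$

This preserves $\Sigma$. Write $h_v[s,s']$ for the slope of the chord of $h_v$ over $[s,s']$. When $v_1>v_2>v_N$,

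$$\dot\Phi=(v_2-v_N)(v_1-v_2)\big(h_v[v_2,v_1]-h_v[v_N,v_2]\big).\tag{12}$$

At a maximizer, $\Phi\ge\Phi(v^*)>0$, so $v_1>b'$. If $v_2>v_N$, then $v_1>v_2>v_N$ at all small positive times, and Eq. (12) makes $\Phi$ increase strictly. Hence $v_2=v_N$, which means $v=v^*$.

**Quadratic decay.** Let $U=\{v\in\Sigma:v_1\ge v_1^*-\eta\}$. On $\Sigma$ we have $|v-v^*|^2=2(1-v_1/v_1^*)$, so $U$ is a small neighborhood of $v^*$. By strict convexity at $v^*$ and continuity, we can choose $\eta,\varepsilon>0$ so that on $U$ we have $v_2<0<v_1$ and

$$(v_1-v_2)\big(h_v[v_2,v_1]-h_v[v_2,0]\big)\ge2\varepsilon.$$

Whenever $v_2>v_N$, convexity gives $h_v[v_N,v_2]\le h_v[v_2,0]$. Eq. (12) then yields $\dot\Phi\ge2\varepsilon\dot v_1>0$, and the rotation stays in $U$. So $\Phi-\varepsilon v_1$ attains its maximum over $U$ only at $v^*$. Consequently,

$$\Phi(v^*)-\Phi(v)\ge\tfrac12\varepsilon v_1^*\,|v-v^*|^2\quad\text{on }U.$$

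Away from the permutations of $v^*$, compactness gives a positive gap. $\square$

### A.3 Proof of Theorem 1

*Parts (i) and (ii).* The function $\bar g(c)=\int g_c\,d\tau$ is positive, convex and $C^1$ on $[0,\sqrt\alpha]$, and $\bar g'(0)<0$. So $\bar g(c)/\sqrt{1-c^2/\alpha}$ has an interior minimum. Since the denominator is strictly concave, any critical point is the unique minimizer. Fix this $c$, and put

$$\theta=1-c^2/\alpha,\qquad\lambda(x)=\bar g(c)\,g_c(|x|)/\theta.$$

This $\lambda$ is bounded above and below by positive constants. We will show that it is admissible.

The critical point equation is $-\bar g'/\bar g=c/(\alpha\theta)$. For $z\in M$ it gives, together with the definition of $g_c$,

$$\int[z\cdot x-c]_+^2\,\frac{d\rho}\lambda=\theta,\qquad\int[z\cdot x-c]_+\,\frac{d\rho}\lambda=\frac c\alpha.\tag{13}$$

For a unit vector $v$, let $\varphi_v=[v\cdot x-c]_+/(\lambda\sqrt\theta)$. Apply Lemma 1 with $b=c/r$ and integrate over $r$. For some $\varepsilon>0$, this yields

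$$\|\varphi_v\|_\lambda^2\le1-\varepsilon\operatorname{dist}(v,M)^2.$$

Now let $u\ge0$ satisfy $\|u\|_\lambda=1$ and $J(u)>0$. Write $s=\int u\,d\rho$ and $\int xu\,d\rho=\zeta v$, with $|v|=1$ and $\zeta>\sqrt\alpha\,s$. Then

$$\theta J(u)=(\zeta-cs)^2-\frac{(c\zeta-\alpha s)^2}\alpha,\qquad 0<\zeta-cs=\int(v\cdot x-c)u\,d\rho\le\sqrt\theta\,\langle u,\varphi_v\rangle_\lambda.$$

Hence $J(u)\le\langle u,\varphi_v\rangle_\lambda^2\le\langle u,\varphi_v\rangle_\lambda$, and

$$2R(u)\ge2-2\langle u,\varphi_v\rangle_\lambda\ge\|u-\varphi_v\|_\lambda^2+\varepsilon\operatorname{dist}(v,M)^2.$$

The map $v\mapsto\varphi_v$ is Lipschitz, and $\varphi_z$ is a multiple of $u_z$ for $z\in M$. Taking $z$ nearest to $v$ gives

$$\min_{A\ge0,\,z\in M}\|u-Au_z\|^2\le C\,R(u).\tag{14}$$

If $J(u)\le0$, this inequality holds with $A=0$. By homogeneity it holds for all $u\ge0$, so $\lambda$ is admissible.

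By Eq. (13), $\int\varphi_z\,d\rho=c/(\alpha\sqrt\theta)$ and $z\cdot\int x\varphi_z\,d\rho=1/\sqrt\theta$. Thus $J(\varphi_z)\ge1=\|\varphi_z\|_\lambda^2$, so $R(u_z)=0$. Also, $\int u_z(x)^2d\sigma(z)=1$ by Eq. (5). Eq. (2) now shows that $(u_z)$ is optimal, with value $\int\lambda\,d\rho=\bar g(c)^2/\theta$. Eqs. (2) and (14) give part (ii).

For $\tau=\delta_1$, the critical point equation rearranges to Eq. (8). Its right side is continuous and lies in $(c^2,c)$ for $0<c<1$. Since each $\alpha$ has exactly one critical point, Eq. (8) defines a homeomorphism of $(0,1)$.

*Part (iii).* We use the standard decomposition $L^2(\sigma)=\bigoplus_{\ell\ge0}\mathcal H_\ell$, with projections $\Pi_\ell$ and $\dim\mathcal H_\ell\asymp(1+\ell)^{d-1}$ [13, Sec. 2]. The cosine $t$ of the distance from a fixed point has density proportional to $(1-t)^p(1+t)^q$. A kernel $F(t)$ acts on $\mathcal H_\ell$ as multiplication by the mean of $F(t)P_\ell^{(p,q)}(t)/P_\ell^{(p,q)}(1)$.

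Let $\gamma_\ell(r)$ be this eigenvalue for the kernel $u_z(rz')^2$, which is a positive multiple of $[t-\cos\psi_r]_+^2$. For a finite positive measure $\mu$ on $M$, put $S_\mu=\int u_z^2\,d\mu(z)$. Since $\gamma_0=1$, Parseval's identity gives

$$\|S_\mu-1\|^2=(\mu(M)-1)^2+\sum_{\ell\ge1}\|\Pi_\ell\mu\|_{L^2(\sigma)}^2\int\gamma_\ell^2\,d\tau.\tag{15}$$

Rodrigues' formula and $\ell$ integrations by parts give $\gamma_\ell>0$ for $\ell=1,2$. For $\ell\ge3$, three integrations by parts give

$$\gamma_\ell(r)=B(r)\,\frac{P_{\ell-3}^{(p+3,q+3)}(\cos\psi_r)}{\ell(\ell-1)(\ell-2)\,P_\ell^{(p,q)}(1)},\tag{16}$$

with $B$ positive and continuous. The radii $\psi_r$ lie in a compact subinterval of $(0,\pi)$, and $d\psi_r/dr>0$. Darboux's formula [15, Thm. 8.21.8] and $P_\ell^{(p,q)}(1)=\binom{\ell+p}{\ell}$ therefore give, uniformly in $r$,

$$\gamma_\ell(r)=\tilde B(r)\,\ell^{-(d+5)/2}\Big[\cos\Big(\big(\ell+\tfrac{p+q+1}2\big)\psi_r-\tfrac{(d+5)\pi}4\Big)+O(1/\ell)\Big],\tag{17}$$

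with $\tilde B$ positive and continuous.

By part (ii), the optimal distributions of centers are exactly the $\mu$ with $S_\mu=1$. If $\int\gamma_\ell^2d\tau>0$ for every $\ell$, Eq. (15) forces $\mu=\sigma$. This is the case when $\tau$ has a nonzero absolutely continuous part, because each $\gamma_\ell$ has finitely many zeros.

If $\tau=\delta_1$ and $\gamma_\ell(1)=0$, then $(1+Y)\sigma$ is optimal for every sufficiently small real $Y\in\mathcal H_\ell$. Eq. (16) gives the stated criterion. The zeros in question are countable, and they are dense by the sign changes in Darboux's formula. $\square$

### A.4 Proof of Theorem 2

Write $X_w=\{x\in X:w\cdot x>1\}$.

**Lemma 2.** *Let $\nu'$ be a positive measure on $\Gamma$ supported on at most $m$ points, and let $S=\int f_w^2\,d\nu'$. Then*

$$\Delta_m\le(1+\Omega)\int(\lambda-\sqrt S)^2\,d\omega.$$

*Proof.* Consider the population $f_w/\sqrt S$ indexed by $\nu'$, set to zero where $S=0$. Absorbing the weights of $\nu'$ into the amplitudes makes it a network of $m$ neurons.

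Write $f_w/\sqrt S=f_w/\lambda+h_w$. The correction $h_w$ vanishes outside $X_w$, and $K(f_w/\lambda)=f_w$ on $X_w$. The cross term in $R$ therefore vanishes, so

$$R(f_w/\sqrt S)=R(h_w)\le\|h_w\|_\lambda^2+\alpha\Big(\int h_w\,d\rho\Big)^2\le(1+\Omega)\|h_w\|_\lambda^2.$$

Moreover, $\int\|h_w\|_\lambda^2\,d\nu'=\int_{S>0}(\lambda-\sqrt S)^2d\omega$. The remaining term in Eq. (2) is $\int_{S=0}\lambda^2\,d\omega$. $\square$

**Lemma 3.** *Let the measure $\nu$ in Eq. (4) be carried by a compact set $W\subset\Gamma$. Suppose that, for every $\delta\in(0,1]$, $W$ can be partitioned into at most $A\delta^{-k}$ cells of diameter at most $\delta$. Then $\Delta_m\le Cm^{-1-2/k}$.*

*If also $\lambda_0>0$ and $\omega(X_w\triangle X_{w'})\le\delta$ within each cell, then $\Delta_m\le C\lambda_0^{-2}m^{-1-5/k}$. The constant $C$ depends only on $A,k,n$ and an upper bound for $\Omega$.*

*Proof.* Approximate $\nu$ weakly by finitely supported measures $\tilde\nu$ on $W$ of mass at most one. Then $\tilde\lambda=(\int f_w^2d\tilde\nu)^{1/2}$ tends uniformly to $\lambda$. By Lemma 2, it suffices to approximate each $\tilde\lambda$ with bounds independent of $\tilde\nu$.

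Take an integer $L\ge1$ and $\delta=L^{-1/k}$. Split $\tilde\nu$ into at most $(A+1)L$ measures $\nu_i$, each carried by one cell and of mass at most $1/L$. Atoms may be split.

The positive measures on the support of $\nu_i$ that share its moments of degree at most two form a polytope. Each vertex has at most $\binom{n+2}2$ atoms. Choose independent random vertices $\nu_i'$ with $\mathbb E\nu_i'=\nu_i$, and put

$$S_i=\int f_w^2\,d\nu_i',\qquad S=\sum_iS_i.$$

The measure $\sum_i\nu_i'$ has $O(L)$ atoms, and $\mathbb ES=\tilde\lambda^2$. Where $\tilde\lambda=0$ we have $S=0$. Elsewhere,

$$\mathbb E(\tilde\lambda-\sqrt S)^2\le\tilde\lambda^{-2}\sum_i\operatorname{Var}S_i.\tag{18}$$

For the first bound, fix $x$. If $w\cdot x>1$ throughout the cell of $\nu_i$, moment matching makes $S_i(x)$ deterministic. Otherwise $f_w(x)\le\delta$ throughout the cell, so $0\le S_i(x)\le\delta^2/L$. In both cases, $\operatorname{Var}S_i\le(\delta^2/L)\,\mathbb ES_i$. The right side of Eq. (18) is thus at most $\delta^2/L$.

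For the second bound, fix $w_i$ in the cell of $\nu_i$, and set

$$E_w(x)=f_w(x)^2-(w\cdot x-1)^2\,\mathbf 1_{X_{w_i}}(x).$$

For $w$ in the cell, $E_w$ vanishes outside $X_w\triangle X_{w_i}$ and has absolute value at most $\delta^2$. Hence $\int E_w^2\,d\omega\le\delta^5$. By moment matching, $S_i-\int E_w\,d\nu_i'$ is deterministic. Therefore

$$\sum_i\int\operatorname{Var}S_i\,d\omega\le\sum_i\nu_i(W)^2\delta^5\le\delta^5/L.$$

We may assume $\tilde\lambda\ge\lambda_0/2$ on $X$. The integral of Eq. (18) against $\omega$ is then at most $4\lambda_0^{-2}\delta^5/L$.

In either case, choose an outcome no worse than the mean, and take $L$ proportional to $m$. Bounded values of $m$ are covered by $\Delta_m\le1$ and $\lambda_0\le V_*\le1$. $\square$

**Constructing the cells.** We use Haussler's packing lemma [16], in the form of [17, Lemma 5.14]. Suppose a family of sets in a finite measure space has at most $Aj^k$ traces on any $j$ points. Then every subfamily with pairwise symmetric differences of measure greater than $\delta$ has $O(\delta^{-k})$ members, for $0<\delta\le1$. The constant depends only on $A$, $k$ and a bound for the total mass.

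The cited statement concerns finite spaces and $k>1$. General measures follow by sampling. The case $k=1$ follows from $k=2$, applied to pairs of sets on two disjoint copies of the space.

We take the "points" to be half-spaces of $\mathbb R^n$ of two kinds:

- $\{w:w\cdot x>1\}$, weighted by $\omega$;
- $\{w:w_i>t\}$, for $1\le i\le n$ and $|t|\le1/\alpha$, weighted by $dt$.

Identify $w$ with the set of half-spaces containing it. The symmetric difference of $w$ and $w'$ then has measure $\omega(X_w\triangle X_{w'})+\sum_i|w_i-w_i'|$. A maximal $\delta/2$-separated set yields cells satisfying both hypotheses of Lemma 3. So, for parts (i) and (ii), it suffices to show that any $j$ open half-spaces produce $O(j^k)$ membership patterns on $W$.

*Part (i).* The function $w\mapsto\int f_w\,d\omega$ is convex and vanishes at the origin. Hence $\Gamma$ lies on the boundary of the closed convex set $\mathcal C=\{w:\int f_w\,d\omega\le1/\alpha\}$. Such a boundary carries $O(j^{n-1})$ patterns, with a constant depending only on $n$. This is a known type of zone bound (cf. [19]), and we include a proof.

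Choose one boundary point for each pattern. Add $n+1$ hyperplanes enclosing these points in a simplex. Perturb all hyperplanes into general position, preserving the patterns and avoiding the chosen points. Each chosen point now lies inside its own bounded cell, which meets $\mathcal C$ without being contained in it.

In the closure of each such cell, choose a minimal face $F$ with the same property. It has positive dimension, so its affine hull is an intersection of at most $n-1$ hyperplanes. A line contains at most two such edges, because it meets $\mathcal C$ in an interval.

Suppose $\dim F\ge2$. Each facet of $F$ either lies in $\mathcal C$ or misses it. The relative boundary of $F$ is connected, so all facets are of one kind. They must all miss $\mathcal C$, since otherwise $F\subset\mathcal C$. By convexity, $\mathcal C\cap\operatorname{aff}F$ lies in the relative interior of $F$, so the affine hull determines $F$.

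There are $O(j^{n-1})$ possible affine hulls, and each chosen face belongs to at most $2^{n-1}$ cells. Lemma 3 therefore applies with $W=\Gamma$ and $k=n-1$.

*Part (ii).* An orbit of a compact linear group is a real algebraic set. On a fixed real algebraic set of dimension $k$, any $j$ affine functions realize $O(j^k)$ sign patterns [18]. Lemma 3 applies.

*Part (iii).* Put $\varepsilon=\sqrt{1-\alpha}$. For $x,x_0\in\mathcal M$, the component of $x-x_0$ normal to $\mathcal M$ at $x_0$ has length at most $C|x-x_0|^2$. In this part, $C$ depends only on $\mathcal M$.

For $w\in\Gamma$ we have $|\alpha w|\le1$. Every unit vector $x$ with $w\cdot x\ge1$ therefore satisfies $|x-\alpha w|\le\sqrt2\,\varepsilon$.

Take a subset of $\Gamma$ of diameter at most $\varepsilon$, and a point $x_0$ in one of its fields $X_w$. All its fields lie in the ball $B$ of radius $4\varepsilon$ about $x_0$. Cover $B\cap\mathcal M$ by boundedly many sets of diameter $\varepsilon$. Eq. (10) with $\eta=\varepsilon^2/2$ gives $\omega(B)\le C\varepsilon^{-2}$.

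For $w,w'$ in this subset, let $h=f_w-f_{w'}$. By Eq. (3),

$$w-w'=\int(x-x_0)\,h\,d\omega,\qquad\int h^2d\omega\le\int h\,(w-w')\cdot x\,d\omega=|w-w'|^2.$$

The normal component of $w-w'$ thus has length at most

$$C\varepsilon^2\,\omega(B)^{1/2}\,|w-w'|\le C\varepsilon|w-w'|.$$

For small $\varepsilon$, projection to the tangent space at $x_0$ shrinks distances in the subset by at most a factor of two. Finitely many such subsets cover $\Gamma$. Hence $\Gamma$ can be partitioned into $O(\delta^{-d})$ cells of diameter at most $\delta$, and Lemma 3 gives the first claim.

Next, we show that $1$ is a regular value of $x\mapsto w\cdot x$ on $\mathcal M$ for every $w\in\Gamma$. Otherwise $w\cdot x_0=1$ at a point where $w$ is normal to $\mathcal M$. Then $\alpha w-x_0$ is also normal, and has length at most $\sqrt2\,\varepsilon$. For small $\varepsilon$ and all $x\in\mathcal M$,

$$\alpha w\cdot(x-x_0)\le\big(-\tfrac12+C\varepsilon\big)|x-x_0|^2\le0.$$

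This makes $f_w$ vanish on $\mathcal M$, contradicting Eq. (3).

By compactness, the set $\{x\in\mathcal M:|w\cdot x-1|\le\delta\}$ has volume $O(\delta)$, uniformly in $w\in\Gamma$. Under the additional hypotheses, $\omega$ has a bounded density, so $\omega(X_w\triangle X_{w'})=O(|w-w'|)$. After shrinking the cells by a constant factor, the second part of Lemma 3 applies. $\square$

### A.5 Proof of Theorem 3

By Sec. A.3, $\lambda_0>0$, and the optimal vectors $w$ form the orbit $M/c$. Theorem 2(ii) gives the general upper bound.

**Reduction to a discrepancy.** We claim that

$$\Delta_m\asymp\inf_\mu\|S_\mu-1\|^2,\tag{19}$$

where $\mu$ ranges over positive measures supported on at most $m$ points of $M$.

The upper bound follows from Lemma 2 with $S=\lambda^2S_\mu$, since $|1-\sqrt{S_\mu}|\le|1-S_\mu|$.

For the lower bound, let $y$ be any network of $m$ neurons. Choose minimizers $A_a,z_a$ in Eq. (7), and put $\mu=\sum_aA_a^2\delta_{z_a}$. The triangle inequality in $\mathbb R^m$, together with Eqs. (2) and (7), gives

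$$\|1-\sqrt{S_\mu}\|^2\le2\int(1-|y|^2)\,d\rho+2\sum_a\|y_a-A_au_{z_a}\|^2\le C\big(V_*-V(y)\big).$$

Since $V_*-V(y)\le2$, the mass $\mu(M)=\int S_\mu\,d\rho$ is bounded. So $S_\mu$ is uniformly bounded, and $|1-S_\mu|\le C|1-\sqrt{S_\mu}|$. This proves Eq. (19).

*Parts (i) and (ii).* We first show that, for all $\ell$ larger than some $\ell_0$,

$$\int\gamma_\ell^2\,d\tau\ge\ell^{-d-5}/C.\tag{20}$$

In case (i), the law of $\psi_r$ has a nonzero absolutely continuous part. Over that part, the mean square of the cosine in Eq. (17) tends to $1/2$ by the Riemann–Lebesgue lemma.

In case (ii), we use the choice of radii from [13]. Since $2(p+q+1)$ is an integer, $j(\ell+\frac{p+q+1}2)\psi\in\pi\mathbb Z$. A zero of the cosine in Eq. (17) would force $j(d+5)\equiv2\pmod4$, that is, $d\equiv1\pmod4$. The cosine is periodic in $\ell$, so it is bounded away from zero. This proves Eq. (20). These thresholds are dense because Eq. (8) defines a homeomorphism.

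Now let $Z_L$ be the reproducing kernel of $\bigoplus_{\ell\le L}\mathcal H_\ell$, and let $D_L=Z_L(z,z)\asymp L^d$ be the dimension of this space. The kernel $Z_L^2$ is a nonnegative polynomial of degree $2L$ in $t$ with mean $D_L$. Its eigenvalues are therefore at most $D_L$, and they vanish beyond degree $2L$. Keeping only the diagonal terms of the double integral, we obtain

$$D_L\sum_{\ell\le2L}\|\Pi_\ell\mu\|_{L^2(\sigma)}^2\ge\iint Z_L^2\,d\mu\,d\mu\ge\frac{D_L^2\,\mu(M)^2}m.$$

The degrees $\ell\le\ell_0$ contribute at most $D_{\ell_0}\mu(M)^2$ to the sum. Choose $L\asymp m^{1/d}$ with $D_L\ge(D_{\ell_0}+1)m$. The degrees $\ell_0<\ell\le2L$ then contribute at least $\mu(M)^2$. By Eqs. (15) and (20),

$$\|S_\mu-1\|^2\ge(\mu(M)-1)^2+\frac{\mu(M)^2}{CL^{d+5}}\ge\frac{m^{-1-5/d}}{C'}.$$

Eq. (19) completes both parts.

*Part (iii), lower bound.* Let $\phi$ be the angle on the ring, and put $e=S_\mu-1$. We may assume $\mu\ne0$. The endpoints of the fields cut the ring into at most $2m$ arcs. On each arc, $e$ is a trigonometric polynomial of degree at most two. Its piecewise fourth derivative satisfies $|e^{(4)}|\le C\mu(M)$.

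The third derivative of $(\cos\phi-\cos\psi)^2$ at $\pm\psi$ is $\pm6\sin\psi\cos\psi$. Integrating field by field gives

$$\int_0^{2\pi}e^{(4)}\,d\phi=\frac{12\sin\psi\cos\psi}{g_c(1)^2}\,\mu(M).$$

The coefficient is positive because $0<\psi<\pi/2$. For a small constant $\eta>0$, the arcs shorter than $\eta/m$ account for at most half of this integral.

On every arc $I$,

$$\int_I|e^{(4)}|\le C|I|^{-4}\int_I|e|.$$

To see this, rescale $I$ to $[0,1]$. Then $e$ solves $\partial(\partial^2+|I|^2)(\partial^2+4|I|^2)e=0$. The five-dimensional solution space depends continuously on $|I|\in[0,2\pi]$, so the inequality follows by compactness.

Summing over the longer arcs gives $\mu(M)\le Cm^4\|e\|$. Also, $|\mu(M)-1|\le\|e\|$. Hence $\|e\|\ge m^{-4}/C$, and Eq. (19) gives $\Delta_m\ge m^{-8}/C$.

*Part (iii), upper bound.* On the ring, Eq. (17) gives $|\gamma_\ell|\le C(\ell^{-3}|\sin\ell\psi|+\ell^{-4})$. Let $\mu$ be the uniform probability measure on $j\le m$ equally spaced points. Only multiples of $j$ contribute to Eq. (15). Since $|\sin ij\psi|\le i|\sin j\psi|$ for positive integers $i$,

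$$\Delta_m\le C\big(j^{-6}\sin^2j\psi+j^{-8}\big).$$

If $\psi/\pi$ is rational, take $j$ to be a multiple of its denominator. Otherwise, take $j$ to be the denominator of a continued-fraction convergent, so that $|\sin j\psi|\le\pi/j$. In both cases $\Delta_m\le Cj^{-8}$, and there are infinitely many such $j$.

The largest such $j\le m$ is comparable to $m$ when $\psi/\pi$ is rational or has bounded partial quotients. For almost every $\psi$ it is $m^{1-o(1)}$, since almost every real number has irrationality exponent two. Finally, $\alpha$ is a smooth function of $\psi$ by Eq. (8), so the excluded thresholds have measure zero. $\square$
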